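# Agency Problems with Secret Contracts: Key-Length Bounds against an Observing Hacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max-min agency model of Mastrolia and Yan, the hacker knows the contract. We ask how far the principal's value can be raised by drawing the contract secretly from a menu of at most $e^n$ contracts. We take a risk-neutral agent, finitely many efforts and attacks, state-independent coefficients and a constant covariance. The output splits into an internal part driven by the effort and an external part driven by the attack. Every effort is assumed implementable, and the surplus matrix is assumed to have a unique, non-pure max-min strategy.

The Hamilton–Jacobi–Bellman–Isaacs (HJBI) value is then strictly below the mixed value, and we bound the gap left by the best menu. If effort shows only in the drift, and no effort in use has the average drift, the gap is $\exp(-(1+o(1))n^2/(2\kappa T))$ for an explicit $\kappa$. If every effort in use makes some type of accident more frequent than average, the gap is $\exp(-\Theta(n\ln n))$, and we find the constant in symmetric cases. The lower bounds hold for arbitrary contracts. In an example where the hacker can probe the defence, so that the output no longer splits, the gap is $e^{-n/2+o(n)}$.

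## 1 Introduction

Shannon (1949) built the theory of secrecy on the assumption that *"the enemy knows the system being used"*. What the enemy lacks is a key. Max-min models of cyber risk concede more. In Mastrolia and Yan (2025), a holding company pays a subsidiary to protect a network, and the hacker attacks knowing the contract and the effort it induces. The holding's value is described by an HJBI equation in which the hacker moves last.

The two firms could instead agree on an inspection schedule and keep it to themselves. Such a secret does not last. Pay must be indexed on an output that is informative about effort, and the hacker observes the same output. We study how much secrecy adds to the HJBI value, and how long the key must be.

### 1.1 Incentives and secrecy

**The bilevel problem with a key.** The principal publishes at most $e^n$ contracts $\xi^k$, with probabilities $\pi_k$. She draws the key $k$ and tells it only to the agent. Her value is

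$$
V(n)=\sup_{(\pi_k,\xi^k,\alpha^k)_k}\ \inf_{\eta}\ \sum_k\pi_k\,\mathbb E^{\alpha^k,\eta}\Big[-\xi^k-\int_0^TC^P(\alpha^k_t,\eta_t)\,dt\Big]. \tag{1.1}
$$

Each pair $(\xi^k,\alpha^k)$ must satisfy the agent's max-min incentive and participation constraints. The attack $\eta$ may depend on the menu and on the past output, but not on $k$. The case $n=0$ is the problem of Mastrolia and Yan.

**Internal and external risk.** We take a risk-neutral agent, finite sets of efforts and attacks, and state-independent coefficients. All attacks produce the same covariance, so the volatility does not reveal them. Internal signals depend on the effort and external signals on the attack, as do the two accident intensities in the L-hop model of Mastrolia and Yan. We assume that every effort can be implemented, and that the surplus matrix has a unique max-min strategy $x^*$, which is not pure.

Under these assumptions $V(n)$ increases to a limit $\overline V>V(0)$. Theorem 4.1 shows that the speed depends on how the efforts used by $x^*$ appear in the output.

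- If they appear only in the drift, and none has the average drift, then $\overline V-V(n)=\exp(-(1+o(1))n^2/(2\kappa T))$. The constant $\kappa$ is set by the least conspicuous of these efforts.
- If each of them makes some type of accident more frequent than average, then $\overline V-V(n)=\exp(-\Theta(n\ln n))$, however rare the accidents are.
- If there are two of them, and one is at least as safe for every type of accident, the gap is $\exp(-\Theta(n^2))$ when their drifts differ. It is at most doubly exponentially small when their drifts agree.

In the first two cases no finite menu attains $\overline V$. In all three, the gap falls faster than any power of the number of contracts. Theorem 5.1 shows by example that this last property can fail when one signal depends on both the effort and the attack.

### 1.2 Comparison with the literature

- *Agency under ambiguity.* Mastrolia and Possamaï (2018), Hernández-Santibáñez and Mastrolia (2019) and Mastrolia and Yan (2025) consider a single contract known to the adversary. Randomized contracts are known to help in static robust problems (Kambhampati, 2023; Peng and Tang, 2024). There the adversary has no opportunity to learn the draw.
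- *Games without Isaacs' condition.* Buckdahn, Li and Quincampoix (2014) and Sîrbu (2014) obtain the mixed value with unlimited randomization. Bounded randomness is studied in repeated games as the number of stages grows (Neyman and Okada, 2000; Gossner and Vieille, 2002; Valizadeh and Gohari, 2019). In a matrix game, sampling $e^n$ pure strategies gives an error of order $e^{-n/2}$ (Althöfer, 1994; Lipton and Young, 1994). We fix the horizon and obtain much smaller errors, together with lower bounds. We know of no earlier rates of this kind for differential games.
- *Information theory.* A good menu makes the output look as if $x^*$ were played at every instant. This is a form of channel resolvability (Han and Verdú, 1993). For discrete memoryless channels, feedback is known to improve on the random-coding exponents (Bastani Parizi and Telatar, 2016). The idea of assigning inputs so that their posterior law matches a target comes from Horstein (1963) and Shayevitz and Feder (2011).

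The proofs rest on two arguments.

1. The lower bound shows that the gap controls the probability that a single key becomes too likely. A change of measure then estimates this probability, whatever effort that key prescribes.
2. The upper bound arranges the keys in groups of geometrically decreasing weight. Each group cancels the rounding error of the previous one. Within a group, the likeliest keys take the least conspicuous effort.

Section 2 sets up the model. Section 3 solves the agent's problem and expresses the gap through the hacker's posterior. Section 4 contains the main theorem, and Section 5 applies it to a network with two gates. The longer proofs are in the appendices.

## 2 The model and the bilevel problem with a secret key

### 2.1 Canonical process and weak formulation

Fix $T>0$, a finite set $A$ of efforts and a finite set $H$ of attacks. The output has an internal part $(X,N)$ and an external part $(X^e,N^e)$. Under a reference probability $\mathbb P^0$, the processes $X$ and $X^e$ are standard Brownian motions, and $N=(N^1,\dots,N^m)$ and $N^e$ are vectors of unit-rate Poisson processes. All components are independent, and any of the four processes may be absent. The process $N^j$ counts internal accidents of type $j$.

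Let $\mathbb F$ be the augmented filtration of the output. Let $\mathfrak A$ and $\mathfrak H$ be the sets of predictable processes with values in $A$ and $H$. We are given drifts $b(a)$, $b^e(h)$ and vectors of strictly positive intensities $\lambda(a)$, $\lambda^e(h)$. For $(\alpha,\eta)\in\mathfrak A\times\mathfrak H$, Girsanov's theorem defines a probability $\mathbb P^{\alpha,\eta}\sim\mathbb P^0$ under which

$$
dX_t=b(\alpha_t)\,dt+dW_t,\qquad dX^e_t=b^e(\eta_t)\,dt+dW^e_t,
$$

and $N$, $N^e$ have intensities $\lambda(\alpha_t)$, $\lambda^e(\eta_t)$.

We write $\mathcal P(A)$ for the probability vectors on $A$, $\mathbf e_a$ for the unit vectors, and $\|\cdot\|$ for the $\ell^1$ norm. The positive constants $c,C$ depend only on the model and may change from line to line.

### 2.2 Menus and bilevel optimization

A contract is a random variable $\xi\in L^2(\mathcal F_T,\mathbb P^0)$. The agent has running cost $C^A(a)$, reservation level $R_0$ and value

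$$
V^A(\xi)=\sup_{\alpha\in\mathfrak A}\ \inf_{\eta\in\mathfrak H}\ \mathbb E^{\alpha,\eta}\Big[\xi-\int_0^TC^A(\alpha_t)\,dt\Big].
$$

The principal has running cost $C^P(a,h)$, into which any terminal payoff linear in the output can be absorbed.

**Definition 2.1.** A *menu of length $n\ge0$* is a family $(\pi_k,\xi^k,\alpha^k)_k$, indexed by at most $e^n$ keys, in which $\pi$ is a probability vector and, for every $k$:

- (IC) $\alpha^k$ attains the supremum in $V^A(\xi^k)$;
- (IR) $V^A(\xi^k)\ge R_0$.

The value $V(n)$ is given by (1.1), with the supremum over these menus and the infimum over $\mathfrak H$.

The surplus is $g(a,h)=-C^P(a,h)-C^A(a)$, extended linearly to $x\in\mathcal P(A)$. Put

$$
\underline g=\max_{a\in A}\min_{h\in H}g(a,h),\qquad g^*=\max_{x\in\mathcal P(A)}\min_{h\in H}g(x,h),
$$

$$
\overline V=Tg^*-R_0,\qquad \operatorname{gap}(n)=\overline V-V(n).
$$

**Assumption 2.1.**

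(i) For every $a\in A$ there are loadings $(z_a,u_a)$ such that $a$ is the unique maximizer of $a'\mapsto z_a\cdot b(a')+u_a\cdot\lambda(a')-C^A(a')$.

(ii) The maximum defining $g^*$ is attained at a unique $x^*$, whose support $S$ has at least two elements.

Condition (i) holds, for example, when the points $(b(a),\lambda(a))$ are affinely independent. Condition (ii) implies $\underline g<g^*$. Assumption 2.1 is in force from now on.

## 3 Solving the agent's problem and reducing to the hacker's posterior

### 3.1 Implementation of efforts

Call a family $(\pi_k,\alpha^k)_k$ of probabilities and efforts a *plan*. Its *deficit* against $\eta$ is

$$
\operatorname{def}(\eta)=Tg^*-\sum_k\pi_k\,\mathbb E^{\alpha^k,\eta}\int_0^Tg(\alpha^k_t,\eta_t)\,dt .
$$

The next lemma uses the standard forward form of a contract (Sannikov, 2008; Cvitanić, Possamaï and Touzi, 2018).

**Lemma 3.1.** *Every $\alpha\in\mathfrak A$ is the unique best response, up to null sets, to*

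$$
\xi^\alpha=R_0+\int_0^TC^A(\alpha_t)\,dt+\int_0^Tz_{\alpha_t}\cdot\big(dX_t-b(\alpha_t)dt\big)+\int_0^Tu_{\alpha_t}\cdot\big(dN_t-\lambda(\alpha_t)dt\big).
$$

*Moreover, $\operatorname{gap}(n)$ is the infimum of $\sup_\eta\operatorname{def}(\eta)$ over plans with at most $e^n$ keys.*

*Proof.* Under $(\alpha',\eta)$, the agent's expected payoff from $\xi^\alpha$ is $R_0-\mathbb E^{\alpha',\eta}\int_0^T\chi(\alpha_t,\alpha'_t)dt$. Here $\chi(a,a)=0$, and $\chi(a,a')>0$ for $a'\ne a$ by Assumption 2.1(i). This proves the first claim. It also shows that the menu $(\pi_k,\xi^{\alpha^k},\alpha^k)_k$ gives the principal $\overline V-\operatorname{def}(\eta)$ against every $\eta$.

Conversely, in any menu, (IC) and (IR) imply $\mathbb E^{\alpha^k,\eta}[\xi^k-\int_0^TC^A(\alpha^k_t)dt]\ge R_0$ for all $k$ and $\eta$. The principal therefore receives at most $\overline V-\operatorname{def}(\eta)$. ∎

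### 3.2 The posterior imbalance

Let $\bar b=\sum_ax^*_ab(a)$ and $\bar\lambda=\sum_ax^*_a\lambda(a)$, and put

$$
\beta_a=b(a)-\bar b,\qquad \rho_{aj}=\lambda_j(a)/\bar\lambda_j .
$$

Write $\beta(x)=\sum_ax_a\beta_a$ and $\rho_j(x)=\sum_ax_a\rho_{aj}$. Then $\beta(x^*)=0$ and $\rho_j(x^*)=1$.

Let $\mathbb P^\eta$ be the law under which the internal output has drift $\bar b$ and intensity $\bar\lambda$, while the external output follows $\eta$. Under $\mathbb P^\eta$, the process $B_t=X_t-\bar bt$ is a Brownian motion. The processes

$$
M^a_t=\beta_a\cdot B_t+\sum_j(\rho_{aj}-1)(N^j_t-\bar\lambda_jt)
$$

are martingales, and $\sum_ax^*_aM^a=0$.

Given a plan, the density process $L^k$ of $\mathbb P^{\alpha^k,\eta}$ with respect to $\mathbb P^\eta$ solves

$$
dL^k_t=L^k_{t-}\sum_a\mathbf 1_{\{\alpha^k_t=a\}}\,dM^a_t,\qquad L^k_0=1 .
$$

It does not depend on $\eta$. Since the coefficients are bounded, for each $q\ge1$ we have, uniformly over efforts and attacks,

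$$
\mathbb E^\eta\sup_{t\le T}(L^k_t)^q\le C_q,\qquad \mathbb E^\eta|L^k_t-L^k_s|^2\le C|t-s|. \tag{3.1}
$$

Define

$$
\bar L=\sum_k\pi_kL^k,\qquad x_t=\frac1{\bar L_{t-}}\sum_k\pi_kL^k_{t-}\mathbf e_{\alpha^k_t},
$$

$$
D_t=\bar L_{t-}(x_t-x^*),\qquad \mathcal D(\eta)=\mathbb E^\eta\int_0^T\|D_t\|\,dt .
$$

The vector $x_t$ is the hacker's posterior law of the current effort. We call $D$ the *imbalance*.

**Lemma 3.2.** *For every plan, $\operatorname{def}(\eta)\le C\,\mathcal D(\eta)$ for all $\eta$, and $\operatorname{def}(\eta)\ge c\,\mathcal D(\eta)$ for some $\eta$.*

*Proof.* A change of measure gives

$$
\operatorname{def}(\eta)=\mathbb E^\eta\int_0^T\bar L_t\,\big(g^*-g(x_t,\eta_t)\big)\,dt. \tag{3.2}
$$

The function $\psi(x)=g^*-\min_hg(x,h)$ is convex and piecewise affine on $\mathcal P(A)$, and it vanishes only at $x^*$. Near $x^*$ it is positively homogeneous in $x-x^*$. Hence $c\|x-x^*\|\le\psi(x)\le C\|x-x^*\|$.

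The upper estimate gives the first claim. For the second, let $\eta_t$ be the first minimizer of $g(x_t,\cdot)$. This process is predictable, and the definition is not circular because $x_t$ does not depend on $\eta$. ∎

In particular $\operatorname{gap}(n)\ge0$. With one key, $x_t=\mathbf e_{\alpha_t}$, and (3.2) gives

$$
V(0)=T\underline g-R_0<\overline V .
$$

**Remark 1 (the HJBI value).** The agent's driver is the sum of a function of $a$ and a function of $h$. So Isaacs' condition at fixed covariance, Assumption 3.1 of Mastrolia and Yan (2025), holds.

The function $v(t,x,y)=-y+(T-t)\underline g$ is a classical solution of the HJBI equation in their Section 4.1. Indeed, when the agent responds with $a$, the drift of his promised utility is at least $C^A(a)$, with equality if the external loadings vanish. Their Hamiltonian at $v$ therefore equals $\underline g$. Thus $v(0,x,R_0)=V(0)$, and secrecy can add at most $T(g^*-\underline g)$ to this value.

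## 4 The value of a secret key

### 4.1 Main result

The visibility of an effort $a\in S$ is measured by

$$
\kappa_a=|\beta_a|^2,\qquad \ell_a=\max_j\,(\ln\rho_{aj})^+,
$$

with $\ell_a=0$ if there are no internal accidents. Put $\kappa=\min_{a\in S}\kappa_a$.

**Theorem 4.1.** *In the model of Section 2, under Assumption 2.1, the following hold as $n\to\infty$.*

*(a) In all cases, $0\le\operatorname{gap}(n)\le e^{-cn\ln n}$ for large $n$.*

*(b) If $\lambda$ is constant on $S$ and $\kappa>0$, then*

$$
-\ln\operatorname{gap}(n)=(1+o(1))\,\frac{n^2}{2\kappa T}.
$$

*(c) If $\ell_a>0$ for every $a\in S$, then*

$$
(1-o(1))\,\frac{n\ln n}{\max_S\ell_a}\ \le\ -\ln\operatorname{gap}(n)\ \le\ (1+o(1))\,\frac{n\ln n}{\min_S\ell_a}.
$$

*(d) Let $S=\{a_0,a_1\}$, with $\lambda(a_0)\le\lambda(a_1)$ componentwise and $\lambda(a_0)\ne\lambda(a_1)$. If $\bar\kappa:=|b(a_0)-b(a_1)|^2>0$, then*

$$
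(1-o(1))\,\frac{n^2}{2\bar\kappa T}\ \le\ -\ln\operatorname{gap}(n)\ \le\ (1+o(1))\,\frac{n^2}{2\kappa_{a_0}T}.
$$

*(e) If instead $\kappa=0$ in (b), or $\bar\kappa=0$ in (d), then $\operatorname{gap}(n)\le\exp(-e^{cn})$ for large $n$.*

**Remark 2.** When $|S|=2$, cases (b)–(e) are exhaustive. The constant is exact in (b), and in (c) when $\ell_a$ is constant on $S$. We do not determine it in the other cases. If $|S|\ge3$ and only some of the $\ell_a$ are positive, we have only (a) and, where it applies, Proposition 4.2 below.

### 4.2 A lower bound for all menus

For $a\in S$, let $I_a(n)=n\ln n/\ell_a$ if $\ell_a>0$, and let $I_a(n)=n^2/(2\kappa_aT)$ if $\ell_a=0<\kappa_a$.

**Proposition 4.2.** *Suppose that $\ell_a+\kappa_a>0$ for every $a\in S$, and let $I(n)=\max_{a\in S}I_a(n)$. Then*

$$
\mathcal D(\eta)\ge\exp\big(-(1+o(1))I(n)\big),
$$

*uniformly over attacks $\eta$ and over plans in which some key has probability at least $e^{-n}$.*

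The proof is in Appendix A.

**Remark 3.** A probability vector with Shannon entropy at most $n$ has an entry of size at least $e^{-n}$. Theorem 4.1 therefore remains true if the number of contracts is any finite number and $n$ bounds only the entropy of the key.

### 4.3 Elementary menus and upper bounds

We need to distribute efforts among weighted keys in prescribed proportions, while giving the heaviest keys a chosen effort $a_0$. The rounding step is the vertex argument familiar from Beck and Fiala (1981).

**Lemma 4.3.** *Let $a_0\in S$, $q\ge1$, and $y\in\mathcal P(S)$ with $0<y_{a_0}<1$. Let $l_1\ge\dots\ge l_K>0$, and put $\omega=l_1/\sum_kl_k$. There are $a(1),\dots,a(K)\in S$ and $s\in[0,1]$ such that*

$$
\Big\|\frac{\sum_kl_k\mathbf e_{a(k)}}{\sum_kl_k}-y\Big\|\le4|S|\omega,\qquad
\Big\|\frac{\sum_kl_k^q\mathbf e_{a(k)}}{\sum_kl_k^q}-s\mathbf e_{a_0}-(1-s)y\Big\|\le\frac{4|S|\omega}{y_{a_0}} .
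$$

*If $|S|=2$, the indices with $a(k)=a_0$ can be taken to form an initial segment.*

*Proof.* Write $y=y_{a_0}\mathbf e_{a_0}+(1-y_{a_0})y'$. Let $k_0$ be the least index with $\sum_{k\le k_0}l_k\ge y_{a_0}\sum_kl_k$. Then $k_0\ge y_{a_0}/\omega$.

Set $w_k=1$ for $k<k_0$ and $w_k=0$ for $k>k_0$. Choose $w_{k_0}\in(0,1]$ so that $\sum_kw_kl_k=y_{a_0}\sum_kl_k$. The vectors $f_k=w_k\mathbf e_{a_0}+(1-w_k)y'$ have $l$-weighted mean $y$.

The sequences $w_k$ and $l_k^{q-1}$ are both nonincreasing. By Chebyshev's sum inequality, the $l^q$-weighted mean of the $w_k$ is at least $y_{a_0}$. So the $l^q$-weighted mean of the $f_k$ equals $s\mathbf e_{a_0}+(1-s)y$ for some $s\in[0,1]$.

Consider the polytope of families $(f'_k)\in\mathcal P(S)^K$ that satisfy $\operatorname{supp}f'_k\subset\operatorname{supp}f_k$ and have the same two weighted means. In the allowed coordinates, it is defined by nonnegativity and $K+2|S|$ linear equations. A vertex therefore has at most $K+2|S|$ nonzero entries. Hence at most $2|S|$ of its vectors $f'_k$ are not unit vectors, and all of these have $k\ge k_0$.

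Choose $a(k)\in\operatorname{supp}f'_k$. The first mean changes by at most $4|S|\omega$. The second changes by at most $4|S|\,l_{k_0}^q/\sum_kl_k^q\le4|S|/k_0$. The last claim follows from the supports of the $f_k$. ∎

**Construction.** Fix $\varepsilon\in(0,1/10)$, take $n$ large, and set

$$
q=1/\varepsilon,\qquad\delta=e^{-\varepsilon n},\qquad J=\lfloor e^{\varepsilon n}\rfloor,\qquad K=\lfloor e^{(1-\varepsilon)n}\rfloor,\qquad n_\varepsilon=(1-3\varepsilon)n .
$$

If $\lambda$ is constant on $S$, let $a_0$ minimize $\kappa_a$ over $S$. If $S$ consists of two efforts with ordered, distinct intensity vectors, let $a_0$ be the safer one. Otherwise choose any $a_0\in S$.

The keys form $J$ groups $\mathcal K_1,\dots,\mathcal K_J$, each of size $K$. A key in $\mathcal K_i$ has probability $2^{-i}/(K(1-2^{-J}))$. Efforts are constant on the cells of a regular grid of mesh $\Delta$. Write $\underline t$ for the last grid time strictly before $t$, and put

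$$
\bar L^i_t=\frac1K\sum_{k\in\mathcal K_i}L^k_t,\qquad
\widehat D^i_t=\frac1K\sum_{k\in\mathcal K_i}L^k_{\underline t}\,(\mathbf e_{\alpha^k_t}-x^*).
$$

Let $\tau$ be the first grid time at which $|\bar L^i-1|>1/2$ for some $i$, or $L^k>e^{n_\varepsilon}$ for some $k$. Set $\tau=\infty$ if there is none. After $\tau$, every key prescribes $a_0$.

At a grid time before $\tau$, treat the groups in order, starting from $d^1=0$. Suppose that $d^i$ is supported on $S$, has zero sum, and satisfies $\|d^i\|\le\delta$. Apply Lemma 4.3 to the sorted weights $(L^k)_{k\in\mathcal K_i}$, with target

$$
y=x^*+d^i/\bar L^i .
$$

Use the resulting efforts on the next cell. Breaking ties in a fixed order makes this choice measurable.

Here $\|y-x^*\|\le2\delta$, so $y$ is an admissible target for large $n$. Also $\omega\le2e^{n_\varepsilon}/K\le4\delta^2$. Thus, on the cell,

$$
\widehat D^i=d^i+r^i,\qquad\|r^i\|\le24|S|\delta^2\le\delta/2 .
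$$

Set $d^{i+1}=-2r^i$. This vector is again supported on $S$, has zero sum and has norm at most $\delta$, so the recursion continues. The errors telescope:

$$
\|\widehat D^i_t\|\le2\delta\quad\text{and}\quad\sum_{i=1}^J2^{-i}\widehat D^i_t=2^{-J}r^J\qquad\text{for }0<t\le\tau\wedge T. \tag{4.1}
$$

By Lemma 3.1, these efforts are implemented by contracts with piecewise constant loadings, each with a unique best response. The mesh is chosen last and may be very small.

**Proposition 4.4.** *For fixed $\varepsilon\in(0,1/10)$ and large $n$,*

$$
\operatorname{gap}(n)\le\exp(-e^{\varepsilon n}/5)+e^n\,p_n^{1-\varepsilon},
$$

*where $p_n$ may be taken as follows.*

*(i) If $\ell:=\max_S\ell_a>0$, then $p_n=\exp\big(Cn-(1-3\varepsilon)\,n\ln n/\ell\big)$.*

*(ii) If $\lambda$ is constant on $S$, then*

$$
p_n=\exp\Big(-\frac{(1-5\varepsilon)^2n^2}{2T(\sqrt\kappa+C_\varepsilon\delta)^2}\Big).
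$$

*(iii) If $S=\{a_0,a_1\}$, with $\lambda(a_0)\le\lambda(a_1)$ and $\lambda(a_0)\neq\lambda(a_1)$, then*

$$
p_n=Ce^{-1/\delta}+\exp\Big(-\frac{(1-7\varepsilon)^2n^2}{2\bar\kappa T}\Big),
$$

*where the last term is absent if $\bar\kappa=0$.*

The proof is in Appendix B.

### 4.4 Proof of Theorem 4.1

A plan with at most $e^n$ keys has a key of probability at least $e^{-n}$. Lemmas 3.1 and 3.2 and Proposition 4.2 therefore give the upper bounds on $-\ln\operatorname{gap}(n)$ in (b), (c) and (d). In case (d) we have $\ell_{a_0}=0<\ell_{a_1}$ and $\kappa_{a_0}>0$, so $I(n)=I_{a_0}(n)$ for large $n$.

The lower bounds on $-\ln\operatorname{gap}(n)$ follow from Proposition 4.4, on letting $n\to\infty$ and then $\varepsilon\to0$. Part (e) follows from (ii) and (iii) with $\varepsilon$ fixed.

For (a), use (i) if $\ell>0$. If $\ell=0$, then $\rho_{aj}\le1$ on $S$ while $\rho_j(x^*)=1$. So $\lambda$ is constant on $S$, and (ii) applies. ∎

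## 5 Application in cyber risk management

### 5.1 A network with two gates

Let $A=H=\{-1,1\}$. The subsidiary inspects gate $a$ at a cost that does not depend on $a$, and the hacker attacks gate $h$. An intrusion through the uninspected gate causes damage that is not recorded in the output, so $C^P(a,h)=\mathbf 1_{\{a\ne h\}}$. Then $x^*=(\frac12,\frac12)$ and $\overline V=V(0)+T/2$. Full secrecy halves the damage predicted by the HJBI equation.

The monitoring signal $X$ has drift $\sqrt\kappa\,a$. Internal accidents at gate $j\in\{-1,1\}$ have intensity $\lambda_0(1-\theta ja)$, where $\lambda_0>0$ and $0<\theta<1$. They are rarer at the inspected gate. The accidents of each gate may or may not be included in the public output.

Let $n(s)=\inf\{n:\operatorname{gap}(n)\le e^{-s}\}$. As $s\to\infty$, Theorem 4.1 gives the following key lengths.

| Public internal output | Key length $n(s)$ |
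|---|---|
| $X$ only, with $\kappa>0$ | $(1+o(1))\sqrt{2\kappa Ts}$ |
| $X$ and the accidents of both gates, with $\kappa\ge0$ | $(1+o(1))\ln(1+\theta)\,s/\ln s$ |
| $X$ and the accidents of one gate, with $\kappa>0$ | $\Theta(\sqrt s)$ |
| Only the accidents of one gate | $O(\ln s)$ |

In the second row, the leading term does not depend on $\lambda_0$, $\kappa$ or $T$. It comes from short bursts of accidents, which matter even when accidents are very rare.

### 5.2 A hacker who probes

The construction of Section 4.3 works because the firms can compute the hacker's posterior. We now remove this possibility.

Start from the last row of the table, with one internal counting process $N$ of intensity $\lambda_0(1+\theta a)$. Give the hacker a second control $\eta'_t\in\{-1,1\}$, a probe, which does not affect the costs. Add the signal

$$
dX^e_t=\alpha_t\eta'_t\,dt+dW^e_t .
$$

Everyone sees $X^e$, but the firms do not observe the probe. Assumption 2.1 and the proof of Lemma 3.1 remain valid. The separation of the signals fails, and so does Isaacs' condition for the agent.

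**Theorem 5.1.** *In this example, for large $n$,*

$$
\frac{c}{\sqrt n}\,e^{-n/2}\ \le\ \operatorname{gap}(n)\ \le\ C\,e^{-n/2}.
$$

The proof is in Appendix C. Probing raises the required key length from $O(\ln s)$ to $(2+o(1))s$.

## Appendix A. Proof of Proposition 4.2

Write $\mathbb P=\mathbb P^\eta$ and $\mathcal D=\mathcal D(\eta)$. Let $\alpha$ and $L$ be the effort and the density of a key of probability at least $e^{-n}$. Fix $\varepsilon\in(0,1/2)$.

**Step 1. The mixture density is rarely large.** Let $\varphi(r)=r\ln r-r+1$, so that $0\le\varphi(r)\le(r-1)^2$. We have $d\bar L_t=\bar L_{t-}\sum_ax_t(a)\,dM^a_t$. Itô's formula and (3.1) give

$$
\mathbb E\,\varphi(\bar L_T)=\mathbb E\int_0^T\bar L_t\Big(\tfrac12|\beta(x_t)|^2+\sum_j\bar\lambda_j\,\varphi(\rho_j(x_t))\Big)dt .
$$

The expression in parentheses is at most $C\|x_t-x^*\|^2\le2C\|x_t-x^*\|$. Hence $\mathbb E\,\varphi(\bar L_T)\le C\mathcal D$. Since $\varphi(\bar L)$ is a nonnegative submartingale, Doob's inequality yields

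$$
\mathbb P\big(\sup_t\bar L_t\ge2\big)\le C\mathcal D .
$$

**Step 2. An event controlled by the imbalance.** Let

$$
F=\Big\{\sup_tL_t\ge2e^n\Big\}\cup\Big\{\inf_tL_t\ge e^{-n},\ \int_0^T\mathbf 1_{\{\alpha_t\notin S\}}dt\ge\varepsilon T\Big\}.
$$

On the first event, $\sup_t\bar L_t\ge2$. On the second, whenever $\alpha_t=a\notin S$ we have $x^*_a=0$, and so $D_t(a)\ge e^{-2n}$. Thus $\int_0^T\|D_t\|dt\ge\varepsilon Te^{-2n}$ on that event. Step 1 and Markov's inequality give

$$
\mathbb P(F)\le C_\varepsilon\,e^{2n}\,\mathcal D. \tag{A.1}
$$

**Step 3. A measure under which $F$ is likely.** Put $\mu=(1+3\varepsilon)n/T$. Define $\mathbb Q\sim\mathbb P$ by the following bounded Girsanov kernels.

- When $\alpha_t=a\in S$ and $\ell_a>0$, raise the intensity of $N^{j(a)}$ by $\mu/\ell_a$. Here $j(a)$ is an index with $\ln\rho_{aj(a)}=\ell_a$.
- When $\alpha_t=a\in S$ and $\ell_a=0$, give $B$ the drift $\mu\beta_a/\kappa_a$.
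- When $\alpha_t\notin S$, change nothing.

Up to a term bounded by $C$, the process $\ln L_t$ equals $\int_0^t\beta_{\alpha_s}\cdot dB_s+\sum_j\int_0^t\ln\rho_{\alpha_sj}\,dN^j_s$. Therefore

$$
\ln L_t=\mu\int_0^t\mathbf 1_{\{\alpha_s\in S\}}ds+Z_t+O(1),
$$

where $Z$ is a $\mathbb Q$-martingale with $\mathbb E^{\mathbb Q}Z_T^2\le Cn$.

By Doob's inequality, $\sup_t|Z_t|\le n^{3/4}$ with $\mathbb Q$-probability $1-O(n^{-1/2})$. On this event, $\inf_tL_t\ge e^{-n}$ for large $n$. If moreover $\alpha$ spends less than $\varepsilon T$ outside $S$, then

$$
\ln L_T\ge(1+3\varepsilon)(1-\varepsilon)n-o(n)\ge n+\ln2 .
$$

Hence $\mathbb Q(F)=1-o(1)$.

**Step 4. The entropy cost.** The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ accumulates at rate

$$
\bar\lambda_{j(a)}\,\varphi\Big(1+\frac{\mu}{\ell_a\bar\lambda_{j(a)}}\Big)=(1+o(1))\frac{\mu\ln\mu}{\ell_a}
$$

in the first case of Step 3. The rate is $\mu^2/(2\kappa_a)$ in the second case and zero in the third. So

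$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\le(1+3\varepsilon)^2(1+o(1))\,I(n).
$$

The data-processing inequality gives $\mathbb Q(F)\ln(1/\mathbb P(F))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$. Combining this with (A.1) and $n=o(I(n))$, we obtain

$$
-\ln\mathcal D\le(1+3\varepsilon)^2(1+o(1))\,I(n).
$$

All error terms are uniform in the plan and in $\eta$. Since $\varepsilon$ is arbitrary, the proposition follows. ∎

## Appendix B. Proof of Proposition 4.4

The efforts of Section 4.3 depend only on the internal output, whose law is the same under every $\mathbb P^\eta$. We therefore drop $\eta$ from the notation. Throughout, $n$ is fixed and large, and $\Delta\to0$.

**Step 1. Reduction to the probability of stopping.** For $t\le\tau$, (4.1) gives

$$
\|D_t\|\le2^{-J}+2\sum_k\pi_k|L^k_{t-}-L^k_{\underline t}| .
$$

For $t>\tau$, we have $\|D_t\|\le2\bar L_{t-}$. By (3.1) and Hölder's inequality with exponent $q=1/\varepsilon$,

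$$
\mathcal D\le T2^{-J}+C\sqrt\Delta+C_\varepsilon\,\mathbb P(\tau\le T)^{1-\varepsilon}. \tag{B.1}
$$

**Step 2. The masses of the groups are stable.** Since $\sum_ax^*_aM^a=0$,

$$
d\bar L^i_t=\sum_a\frac1K\sum_{k\in\mathcal K_i}L^k_{t-}\big(\mathbf 1_{\{\alpha^k_t=a\}}-x^*_a\big)\,dM^a_t .
$$

By (3.1), the variable $\bar L^i_{\tau\wedge T}-1$ differs by $O(\sqrt\Delta)$ in $L^2$ from $\delta Z^i_T$, where

$$
Z^i_t=\delta^{-1}\sum_a\int_0^{t\wedge\tau}\widehat D^i_s(a)\,dM^a_s .
$$

By (4.1), the diffusion coefficient and the jumps of $Z^i$ are bounded by $C$. So are its jump intensities. Hence $\mathbb E\,e^{\pm Z^i_T}\le C$, and

$$
\limsup_{\Delta\to0}\ \mathbb P\big(|\bar L^i_{\tau\wedge T}-1|>\tfrac12\big)\le Ce^{-1/(4\delta)} .
$$

If $\tau\le T$ and none of these $J$ events occurs, then one of the events

$$
F_i=\Big\{\tau\le T,\ \ \bar L^i_\tau\le\tfrac32,\ \ \max_{k\in\mathcal K_i}L^k_\tau>e^{n_\varepsilon}\Big\}
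$$

occurs. We show below that $\limsup_{\Delta\to0}\mathbb P(F_i)\le p_n$. It follows that

$$
\limsup_{\Delta\to0}\mathbb P(\tau\le T)\le J\big(Ce^{-1/(4\delta)}+p_n\big).
$$

Together with (B.1) and Lemmas 3.1 and 3.2, this proves the proposition, because $(1-\varepsilon)/4>1/5$.

**Step 3. Case (i).** Let $\gamma=(\ln n)/\ell$. When $\alpha^k_t=a\in S$, the process $(L^k)^\gamma$ has relative drift

$$
\tfrac12\gamma(\gamma-1)\kappa_a+\sum_j\bar\lambda_j\big(\rho_{aj}^\gamma-1-\gamma(\rho_{aj}-1)\big).
$$

This is at most $Cn$, since $\rho_{aj}^\gamma\le n$. Thus $\mathbb E(L^k_{\tau\wedge T})^\gamma\le e^{Cn}$. Markov's inequality and a union bound over the $K\le e^n$ keys give $\mathbb P(F_i)\le e^{Cn-\gamma n_\varepsilon}$, as required.

**Step 4. Preliminaries for cases (ii) and (iii).** We use the exponential inequality for a continuous local martingale $Z$ started at zero:

$$
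\mathbb P\big(Z_t\ge z\text{ and }\langle Z\rangle_t\le v\text{ for some }t\big)\le e^{-z^2/(2v)}. \tag{B.2}
$$

Let $\Omega_\Delta$ be the event that every cell contains at most one internal accident and that $B$ oscillates by at most $\Delta^{1/4}$ on every cell. Then $\mathbb P(\Omega_\Delta)\to1$. On $\Omega_\Delta$, for small $\Delta$, the continuous part of each $\ln L^k$ moves by at most $\delta$ within a cell.

**Step 5. Case (ii).** Here the $L^k$ are continuous. Put

$$
\Psi_t=\sum_{k\in\mathcal K_i}(L^k_t)^q,\qquad\nu_t=\frac1{\Psi_t}\sum_{k\in\mathcal K_i}(L^k_t)^q\,\mathbf e_{\alpha^k_t}.
$$

Itô's formula gives

$$
\frac{d\Psi_t}{\Psi_t}=q\,\beta(\nu_t)\cdot dB_t+\tfrac12q(q-1)\sum_a\nu_t(a)\kappa_a\,dt .
$$

Since $\Psi_0=K\le e^n$ and $\varepsilon q=1$,

$$
\varepsilon\ln\Psi_t\le\varepsilon n+C_\varepsilon+Z_t,\qquad Z_t=\int_0^t\beta(\nu_s)\cdot dB_s .
$$

Consider a cell that starts before $\tau$. By the second estimate of Lemma 4.3, at the start of the cell $\nu$ lies within $C\delta$ of $s\mathbf e_{a_0}+(1-s)x^*$ for some $s\in[0,1]$. The image of this vector under $\beta$ is $s\beta_{a_0}$, which has norm at most $\sqrt\kappa$.

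On $\Omega_\Delta$, each weight $(L^k)^q$ changes within the cell by a factor in $[e^{-q\delta},e^{q\delta}]$. Hence $|\beta(\nu_t)|\le\sqrt\kappa+C_\varepsilon\delta$ for $t\le\tau$.

On $F_i$ we have $\varepsilon\ln\Psi_\tau>n_\varepsilon$, so $Z_\tau\ge(1-5\varepsilon)n$ for large $n$. Applying (B.2) with $v=T(\sqrt\kappa+C_\varepsilon\delta)^2$ gives $\mathbb P(F_i\cap\Omega_\Delta)\le p_n$.

**Step 6. Case (iii).** Put

$$
\Phi_t=\delta^{-1}+K^{-2}\sum_{k,l\in\mathcal K_i}(L^k_t/L^l_t)^q .
$$

Between accidents, each $\ln(L^k/L^l)$ has bounded drift and a diffusion coefficient of norm at most $\sqrt{\bar\kappa}$. So $\varepsilon\ln\Phi$ has drift at most $C_\varepsilon$ between accidents, and its continuous martingale part $Z$ satisfies $\langle Z\rangle_T\le\bar\kappa T$.

An accident of type $j$ at a time $t\le\tau$ multiplies $L^k/L^l$ by $\lambda_j(\alpha^k_t)/\lambda_j(\alpha^l_t)$. This factor exceeds one only if $\alpha^k_t=a_1$ and $\alpha^l_t=a_0$. In that case $L^k_{\underline t}\le L^l_{\underline t}$, by the last claim of Lemma 4.3. On $\Omega_\Delta$, every ratio that increases is therefore at most $C$ after the accident. Since $\Phi\ge\delta^{-1}$, the process $\ln\Phi$ jumps up by at most $C_\varepsilon\delta$.

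Outside an event of probability at most $Ce^{-1/\delta}$, there are at most $1/\delta$ internal accidents. On $\Omega_\Delta$ we then have

$$
\varepsilon\ln\Phi_{\tau\wedge T}\le\varepsilon n+C_\varepsilon+Z_{\tau\wedge T}.
$$

On $F_i$, one key of the group has $L^k_\tau>e^{n_\varepsilon}$ and another has $L^l_\tau\le3/2$. This gives $\varepsilon\ln\Phi_\tau\ge(1-5\varepsilon)n-1$. Hence $Z_\tau\ge(1-7\varepsilon)n$ for large $n$. This is impossible if $\bar\kappa=0$. Otherwise (B.2) gives the stated bound. ∎

## Appendix C. Proof of Theorem 5.1

Let $\mathbb P$ be the law under which $X^e$ is a Brownian motion and $N$ is a Poisson process of rate $\lambda_0$. Write $\mathcal E$ for the stochastic exponential. Against the probe $\eta'$, key $k$ has density

$$
L^k=\Lambda^k\,\mathcal E\Big(\int_0^\cdot\alpha^k_t\eta'_t\,dX^e_t\Big),\qquad\Lambda^k=\mathcal E\Big(\theta\int_0^\cdot\alpha^k_t\,(dN_t-\lambda_0dt)\Big).
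$$

Put $D_t=\sum_k\pi_k\alpha^k_tL^k_{t-}$. The choice of the attacked gate does not affect the densities, and $g^*-g(a,h)=-ah/2$. Optimizing over this choice, we get

$$
\operatorname{gap}(n)=\frac12\,\inf_{\text{plans}}\ \sup_{\eta'}\ \mathbb E\int_0^T|D_t|\,dt .
$$

Let $r_1,r_2,\dots$ be the Rademacher functions on $[0,T]$.

**Step 1. Upper bound.** Take $K=\lfloor e^n\rfloor$ equally likely keys, with $\alpha^k=r_k$. Put $\gamma=1+\lambda_0\theta^2$. For every probe, $\mathbb E[L^k_tL^l_t]=\exp(\gamma\int_0^tr_kr_l\,ds)$. By orthogonality,

$$
\int_0^T\mathbb E D_t^2\,dt=\frac1{\gamma K^2}\sum_{k,l}\Big(e^{\gamma\int_0^Tr_kr_l\,ds}-1\Big)=\frac{e^{\gamma T}-1}{\gamma K}.
$$

The Cauchy–Schwarz inequality gives the upper bound.

**Step 2. Fast probes create a private signal.** Fix a plan, take $\eta'=r_p$, and let $Z^p=\int_0^\cdot r_p\,dX^e$. The pair $(X^e,Z^p)$ is Gaussian and independent of $N$, and $\int_0^tr_p\,ds\to0$. So $(N,X^e,Z^p)$ converges in law to $(N,X^e,Z)$, where $Z$ is a Brownian motion independent of $(N,X^e)$.

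For each $t$, the vector $(\alpha^k_t\Lambda^k_t,\int_0^t\alpha^k\,dZ^p)_k$ converges in law to the same vector with $Z$ in place of $Z^p$. To see this, approximate $\alpha^k_t\Lambda^k_t$ in $L^2$ by bounded continuous functionals of $(N,X^e)$. Approximate $\alpha^k$ in $L^2(dt\otimes\mathbb P)$ by elementary integrands with bounded continuous coefficients. By Itô's isometry, the errors are uniform in $p$.

Fatou's lemma now gives

$$
\sup_{\eta'}\mathbb E\int_0^T|D_t|\,dt\ \ge\ \mathbb E\int_0^T\Big|\sum_k\pi_k\alpha^k_t\Lambda^k_t\,\mathcal E\Big(\int_0^\cdot\alpha^k\,dZ\Big)_t\Big|\,dt .
$$

Condition on $(N,X^e)$ and keep only the event $\{N_T=0\}$, which has probability $e^{-\lambda_0T}$. The $\alpha^k$ are then deterministic, and $\pi_k\Lambda^k_t=e^{\lambda_0t}w^k_t$, where

$$
w^k_t=\pi_k\exp\Big(-\lambda_0\int_0^t(1+\theta\alpha^k_s)\,ds\Big).
$$

Each $w^k$ is nonincreasing, with values in $[e^{-2\lambda_0T}\pi_k,\pi_k]$. It remains to show that $\int_0^T\mathbb E|Y_t|\,dt\ge c\,e^{-n/2}/\sqrt n$, where

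$$
Y_t=\sum_kw^k_t\alpha^k_t\,\mathcal E\Big(\int_0^\cdot\alpha^k\,dZ\Big)_t
$$

and the expectation is over $Z$ only.

**Step 3. A Welch-type inequality.** This step adapts the correlation bound of Welch (1974). Let

$$
\phi(s,t)=\sum_kw^k_t\alpha^k_t\alpha^k_s,\qquad f(t)=\int_0^t\phi(s,t)^2\,ds .
$$

For a Borel set $U\subset[0,T]$, put $R_{kl}(t)=\int_{U\cap[0,t]}\alpha^k_s\alpha^l_s\,ds$. Then

$$
\int_Uf\,dt\ \ge\ \sum_{k,l}\int_0^Tw^k_tw^l_t\,R_{kl}\,dR_{kl}\ \ge\ \frac12\sum_{k,l}w^k_Tw^l_T\,R_{kl}(T)^2\ \ge\ \frac12e^{-4\lambda_0T}e^{-n}|U|^2 .
$$

The first inequality restricts $s$ to $U$. The second is an integration by parts, using that $w^kw^l$ is nonincreasing. The third keeps the diagonal terms and uses $\sum_k\pi_k^2\ge e^{-n}$.

Take $U=\{t:f(t)\le c_0e^{-n}\}$ with $c_0=Te^{-4\lambda_0T}/4$. The inequality gives $|U|\le T/2$.

**Step 4. Conclusion.** For $t\notin U$, the variable $\zeta=f(t)^{-1/2}\int_0^t\phi(s,t)\,dZ_s$ is standard normal. Girsanov's theorem gives $\mathbb E[Y_t\zeta]=\sqrt{f(t)}$. Also $\mathbb E Y_t^2\le e^T$. Splitting according to whether $|\zeta|\le2\sqrt n$, we find

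$$
\sqrt{c_0}\,e^{-n/2}\ \le\ 2\sqrt n\,\mathbb E|Y_t|+e^{T/2}\,\mathbb E\big[\zeta^2\mathbf 1_{\{|\zeta|>2\sqrt n\}}\big]^{1/2}.
$$

The last term is $o(e^{-n/2})$. Hence $\mathbb E|Y_t|\ge c\,e^{-n/2}/\sqrt n$ on a set of times of measure at least $T/2$. ∎
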